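# A Sharp Worst-Case Limit on Few-View Reconstruction via Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Experiments have found that $\ell^p$ minimization with $p<1$ can reconstruct an image from far fewer views (radial lines in frequency space) than $\ell^1$ minimization needs. We determine how much of this saving survives when every $K$-sparse image must be reconstructed from noiseless data. For each fixed $p\in(0,1]$ and dimension $d\ge2$, the least possible number of views is $(d+o(1))\log_2K$ as $K\to\infty$. The leading constant is thus independent of $p$. The result holds for point masses in $\mathbb R^d$, and on periodic grids whose side is a prime sufficiently large in terms of $K$, $p$, and $d$. It applies both to sparse images and to images with sparse gradient.

**Index Terms**—Compressed sensing, discrete tomography, lower bounds, nonconvex optimization.

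## I. INTRODUCTION

A standard test of compressed sensing is to recover an image from its Fourier transform on a few radial lines [1]. Chartrand [2] found that the Shepp–Logan phantom required 18 such views when the $\ell^1$ norm of the gradient was minimized, but only 10 with the $\ell^{1/2}$ norm. Smaller exponents brought no further saving. He also suggested, on the basis of a restricted isometry theorem, that taking $p<1$ lowers the constant in the number of measurements that guarantees reconstruction. We ask how far this can go when the measurements come in whole views.

Fix $d\ge2$, and let $\mathbb F$ be either $\mathbb R$ or $\mathbb Z_n$ with $n$ prime. An *image* is a finitely supported function $x:\mathbb F^d\to\mathbb C$. Its *view* along a nonzero $\theta\in\mathbb F^d$ is the list of its sums over the hyperplanes $\{P:\theta\cdot P=s\}$. Knowing this view is the same as knowing the Fourier transform of $x$ on the line $\mathbb F\theta$. (On the grid, lines wrap around periodically.) Let $\Phi x$ consist of the views along $\theta_1,\dots,\theta_L$. We consider the problems

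$$\min_u\|u\|_p,\quad\text{subject to }\Phi u=\Phi x\tag{1}$$

$$\min_u\|\nabla u\|_p,\quad\text{subject to }\Phi u=\Phi x.\tag{2}$$

Here $\nabla u(P)=(u(P+e_a)-u(P))_{a=1}^d$ and $\|f\|_p^p=\sum_P|f(P)|^p$, with $|\cdot|$ the Euclidean length. The size of the support of $f$ is $\|f\|_0$.

For unstructured measurements of a signal of length $N$, the benefit of small $p$ is established. Of the order of $K+pK\log(N/K)$ Gaussian measurements suffice for all $K$-sparse signals [3], and this order is necessary [4].

Much less is known for views. The typical behavior has been studied empirically [5], and stable reconstruction of wavelet-sparse images has been proved with a number of views roughly proportional to the sparsity [6]. The closest work is that of Matoušek, Přívětivý, and Škovroň [7], on uniqueness in the plane. They showed that almost any $L$ views determine every set of $2^{cL/\log L}$ points, and that no $L$ views determine all multisets of $O(1.8^L)$ points. Their examples imply that (1) needs at least about $1.18\log_2K$ views. Their upper bound, of order $\log K\log\log K$, does not concern $\ell^p$ minimization.

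In this paper, we find the exact first-order answer for (1) and (2), in $\mathbb R^d$ and on sufficiently large prime grids. It is $d\log_2K$ for every fixed $p\in(0,1]$. This is a statement about global minimizers and worst-case images, so it is consistent with the savings observed for one particular phantom. We first state the results, then construct images that defeat any given views, and finally show that the construction is optimal.

## II. THE NUMBER OF VIEWS

The lower bound places no condition on the directions.

*Theorem 1:* Let $p\in(0,1]$ and $L\ge d$. Let $\mathbb F=\mathbb R$, or $\mathbb F=\mathbb Z_n$ with $n$ a prime sufficiently large in terms of $d,p,L$. For any $L$ views there are images $x,u$ with

$$\Phi u=\Phi x,\qquad\|u\|_p<\|x\|_p,\qquad\|\nabla u\|_p<\|\nabla x\|_p,$$

and

$$\|x\|_0\le\|\nabla x\|_0\le2^{L/d+C_d\sqrt L/p^2},\tag{3}$$

where $C_d$ depends only on $d$.

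For the converse we use the directions

$$\theta_i=(1,t_i,\dots,t_i^{d-1}),\qquad t=(t_1,\dots,t_L)\in\mathbb F^L.\tag{4}$$

In the plane, every direction but one has this form.

*Theorem 2:* Let $\delta\in(0,1)$, and let $L$ be sufficiently large in terms of $d,\delta$. Let $\mathbb F=\mathbb R$, or $\mathbb F=\mathbb Z_n$ with $n\ge d$ prime. There is a nonzero polynomial $\Delta$ over $\mathbb F$, of degree bounded in terms of $d$ and $L$, such that the views (4) have the following properties whenever $\Delta(t)\ne0$ and $p\in(0,1]$.

1. Every $x$ with $\|x\|_0\le2^{(1-\delta)L/d}$ is the unique minimizer of (1).
2. Every $x$ with $\|\nabla x\|_0\le2^{(1-\delta)L/d}$ is the unique minimizer of (2).

Thus almost every $t\in\mathbb R^L$ works, and a uniformly random $t\in\mathbb Z_n^L$ works with probability at least $1-(\deg\Delta)/n$. Some condition on the directions is needed: the vertices of a regular $2L$-gon, with alternating signs, are invisible in $L$ equally spaced views.

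*Corollary 3:* Fix $d\ge2$ and $p\in(0,1]$. Let $\mathbb F=\mathbb R$, or $\mathbb F=\mathbb Z_n$ with $n$ a prime sufficiently large in terms of $d,p,K$. The least number of views for which (1) exactly reconstructs every $x$ with $\|x\|_0\le K$ is

$$(d+o(1))\log_2K\qquad(K\to\infty).$$

The same holds for (2) and the images with $\|\nabla x\|_0\le K$.

*Proof:* Fix $\epsilon\in(0,1)$ and let $K$ be large. By Theorem 1, any $\lfloor(d-\epsilon)\log_2K\rfloor$ views fail, and hence so do fewer. By Theorem 2 with $\delta=\epsilon/(d+\epsilon)$, some $\lceil(d+\epsilon)\log_2K\rceil$ views succeed. $\square$

## III. EXAMPLES OF FAILURE

We multiply images by convolution, as is usual in discrete tomography [8], and write $[v]$ for the unit mass at $v$. Each view is then a ring homomorphism, and the view along $\theta$ sends $[v]$ to $1$ when $\theta\cdot v=0$. The quantity $N(f)=\|f\|_p^p$ is subadditive and submultiplicative.

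A factor $1-[v]$ at most doubles the support, and can make an image invisible in $d-1$ views. Averaging along an arithmetic progression makes it nearly invisible in one more, and a single progression serves all the factors. Similar point sets appear in constructions with many unit distances [9], [10]. The additional task here is to obtain exact invisibility by a correction that is small in $\ell^p$, despite possible cancellations.

*Proof of Theorem 1:* Let $m=\lfloor L/d\rfloor$, and form $m$ disjoint groups of $d$ views. Choose $g$ with $\theta_i\cdot g\ne0$ for all $i$, and set

$$B=2^{\sqrt m},\quad M=\lceil(16mB)^{1/p}\rceil,\quad R=\lceil M^{1/p}\rceil,\quad a=[g],\quad\phi=\frac1R\sum_{j=0}^{R-1}a^j.$$

Then $\log_2R=O(\sqrt m/p^2)$.

*One group.* Choose $v_c\ne0$ orthogonal to the first $d-1$ directions of group $c$. Note that $v_c\notin\mathbb Fg$. Let $\theta$ be the last direction of the group. If $\theta\cdot v_c\neq0$, rescale $v_c$ so that $\theta\cdot(v_c+g)=0$, and put

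$$X_c=[v_c],\qquad\psi_c=\frac1M\sum_{j=0}^{M-1}(aX_c)^j,\qquad G_c=\phi(1-X_c)(1-\psi_c).$$

All $d$ views of the group annihilate $G_c$. Writing $1-X_c=(1-aX_c)-X_c(1-a)$ and summing the geometric series gives

$$G_c=\phi(1-X_c)+\phi\,\xi_c+\zeta_c,\tag{5}$$

where

$$\xi_c=\frac{(aX_c)^M-1}M,\qquad\zeta_c=X_c\psi_c\frac{1-a^R}R.$$

We have $N(\xi_c)\le2M^{-p}$ and $N(\zeta_c)\le2M^{1-p}R^{-p}\le2M^{-p}$. If instead $\theta\cdot v_c=0$, define $G_c$ by (5) with $X_c=[v_c]$ and $\xi_c=\zeta_c=0$. It has the same properties.

*Controlling cancellation.* For $I\subset\{1,\dots,m\}$ and $|I|\le k\le m$, let

$$f_{I,k}=\phi^k\prod_{c\in I}(1-X_c).$$

The image $\phi^k$ has at most $mR$ nonzero values, each at most $1$. Hence both $\|f_{I,k}\|_0$ and $N(f_{I,k})$ are at most $2^mmR$.

When $|I|=k=m$, we also have $N(f_{I,k})\ge1$. To see this, sum over the cosets of $\mathbb Fg$, which does not increase $N$. The result is the integer-valued function $\prod_c(1-[v_c])$ on $\mathbb F^d/\mathbb Fg$. It is nonzero, because some character of this group differs from $1$ at every $v_c$.

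Choose $(I,k)$ to maximize $B^{|I|}N(f_{I,k})$, and put $x=f_{I,k}$. The bounds above give $B^{|I|}2^mmR\ge B^m$, so

$$m-|I|=O(\sqrt m+p^{-2}).\tag{6}$$

Define

$$u=x-\phi^{k-|I|}\prod_{c\in I}G_c.$$

Then $u$ and $x$ agree in every view of the groups in $I$. Expand the product using (5). The main term cancels $x$. Each other term is $f_{I\setminus J,k-j}$ times one factor $\xi_c$ or $\zeta_c$ for each $c$ in a nonempty set $J\subset I$, where $j\le|J|$ counts the factors $\zeta_c$. The pair $(I\setminus J,k-j)$ is admissible in the maximization, so $N(f_{I\setminus J,k-j})\le B^{|J|}N(x)$. Therefore

$$N(u)\le\big((1+4BM^{-p})^m-1\big)N(x)\le(e^{1/4}-1)N(x)<N(x).$$

*The remaining views.* At most $d(m-|I|+1)$ views remain. For each in turn, multiply both $x$ and $u$ by $1-[v]$, where $v$ is orthogonal to the direction of that view and translates each support to a set disjoint from itself. Such a $v$ exists when $\mathbb F$ is large enough. Each step doubles $N(x)$, $N(u)$, and $\|x\|_0$. At the end, $\Phi u=\Phi x$ and $N(u)<N(x)$.

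Finally, dilate both images by a common nonzero scalar. This preserves $\Phi u=\Phi x$. For all but boundedly many scalars, the sets $\{P,P-e_1,\dots,P-e_d\}$ are then disjoint for distinct support points $P$. Both $f=x$ and $f=u$ then satisfy

$$\|\nabla f\|_0=(d+1)\|f\|_0,\qquad\|\nabla f\|_p^p=(d+d^{p/2})N(f).$$

In particular, $\|\nabla x\|_0\le(d+1)2^mmR\,2^{d(m-|I|+1)}$, and (3) follows from (6). $\square$

## IV. GENERIC VIEWS

We prove Theorem 2 in two stages. First, a set of substantially fewer than $2^{L/d}$ points cannot come close to canceling itself in all views. Second, few other points can help to cancel it in many views at once.

### A. Configurations

Let $E=\mathbb F(T_1,\dots,T_L)$, where the $T_i$ are indeterminates. A *configuration* is a finite set $A$ with partitions $\mathcal P_1,\dots,\mathcal P_L$ and distinct polynomials $z_P\in E[\tau]$, $P\in A$, of degree less than $d$, such that $P\mapsto z_P(T_i)$ is constant on each block of $\mathcal P_i$. Subsets of configurations are configurations. A sum $\sum_\ell$ runs over the blocks of all $L$ partitions, counted with multiplicity.

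*Lemma 4:* There is a nonzero $\Delta\in\mathbb F[T_1,\dots,T_L]$, of degree bounded in terms of $d,L$, with the following property. If $\Delta(t)\ne0$, then every $A\subset\mathbb F^d$ with $|A|\le4^L$, partitioned by the hyperplanes of the views (4), is a configuration.

*Proof:* For given partitions, the constancy conditions form a linear system over $\mathbb F[T_1,\dots,T_L]$ in the coefficients of the $z_P$. There are boundedly many such systems. Choose a nonzero minor of maximal order from each, with the empty minor equal to $1$, and let $\Delta$ be their product.

The coordinates of the points of $A$ solve the relevant system at $T=t$. Keep these values for the unknowns outside the chosen minor, and solve for the others over $E$ by Cramer's rule. This solution specializes at $t$ to the original points. Its polynomials are therefore distinct. $\square$

### B. Cancellation Within a Small Set

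For nonnegative weights $\mu$, write $\mu(S)=\sum_{P\in S}\mu_P$. The *excess* of a block is the amount by which its largest weight exceeds all the others together:

$$\operatorname{ex}(\ell)=\Big(2\max_{P\in\ell}\mu_P-\mu(\ell)\Big)_+.$$

*Proposition 5:* Let $\mathbb F$ be as in Theorem 2. For every nonempty configuration $A$ and all nonnegative weights,

$$\sum_\ell\operatorname{ex}(\ell)\ge(L-d\log_2|A|)\,\mu(A).\tag{7}$$

The quantity $d\log_2|A|$ also bounds the average degree of unit distance graphs in typical norms [9], by a different method. Our proof uses polynomials glued along blocks, as in the graph rings of [11]. The idea of constraining degrees by varying generic parameters is in the spirit of [12]. No result of these papers is used.

Let $\mathcal O=E[\tau]$, regard $z$ as an element of $\mathcal O^A$, and let $\partial_j=\partial/\partial T_j$ act on coefficients. For $i\ne j$, this operator commutes with evaluation at $\tau=T_i$. If distinct $P,Q$ share a block of $\mathcal P_j$, then $z_P-z_Q=(\tau-T_j)^sg$ with $1\le s<d$ and $g(T_j)\ne0$. Hence $\partial_j^s(z_P-z_Q)$ has the value $(-1)^ss!\,g(T_j)\ne0$ at $\tau=T_j$. Since $E$ is infinite, some $E$-linear combination $w_j$ of $\partial_jz,\dots,\partial_j^{d-1}z$ has both of the following properties.

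- At $\tau=T_i$ with $i\ne j$, it is constant on each block of $\mathcal P_i$.
- At $\tau=T_j$, it is injective on each block of $\mathcal P_j$.

Put $w_0=z$. Let $\mathcal M_k\subset\mathcal O^A$ be the $\mathcal O$-module spanned by the pointwise monomials of degree at most $k$ in $w_0,\dots,w_L$.

Order $A$ linearly. The *leading position* of a nonzero function on $A$ is the first point where it is nonzero. Let $k(P)$ be the least $k$ for which $P$ is the leading position of an element of $\mathcal M_k$. It is finite, as $\prod_{Q<P}(w_0-z_Q)$ shows. For an initial segment $S$, the number of $P\in S$ with $k(P)\le k$ is the rank of the restriction of $\mathcal M_k$ to $S$. Thus the polynomial

$$\rho_S(q)=\sum_{P\in S}q^{k(P)}$$

depends only on the set $S$, not on the order, and so is defined for every subset of $A$. For nonempty $S$, we have $1\le\rho_S(q)\le\rho_S(1)=|S|$ on $[0,1]$.

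Now cut the order into consecutive intervals, called *layers*. Set $\sigma_i(P)=2$ if the block of $\mathcal P_i$ containing $P$ meets an earlier layer. Otherwise, set $\sigma_i(P)=1$ if this block contains another point in the layer of $P$, and $\sigma_i(P)=0$ if it does not. Let $\sigma=\sum_i\sigma_i$.

*Lemma 6:* If $S$ is an initial union of layers and $0<q<1$, then

$$\sum_{P\in S}\sigma(P)q^{k(P)}\le d(1+q)\rho_S'(q).\tag{8}$$

*Proof:* Restricting all functions to $S$ changes neither $k(P)$ nor $\sigma(P)$, so assume $S=A$. Put $A_k=\{P:k(P)\le k\}$ and $m_k=\sum_{P\in A_k}k(P)$.

Let $U_{k,i}\subset E^A$ be the evaluation of $\mathcal M_k$ at $\tau=T_i$, and let $Y_{k,i}$ be its set of leading positions. Let $W_i\subset E^A$ consist of the functions constant on each block of $\mathcal P_i$, and set

$$c_{k,i}=\dim U_{k,i}/(U_{k,i}\cap W_i).$$

We first show that

$$\sum_i\big(|A_k\setminus Y_{k,i}|+c_{k,i}\big)\le d\,m_k.\tag{9}$$

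Restriction to $A_k$ embeds $\mathcal M_k$ in $\mathcal O^{A_k}$ with full rank. Choose $|A_k|$ independent monomials greedily by degree, so that their degrees sum to $m_k$. In each, replace $w_j$ by $(\tau-T_j)w_j$ for all $j\ge1$. The resulting functions span a submodule $\mathcal G\subset\mathcal M_k$ whose evaluation at $T_i$ lies in $W_i$ for every $i$. Each factor has degree at most $d$ in $\tau$, so the determinant of these functions on $A_k$ is nonzero and has degree at most $d\,m_k$. Hence

$$\dim_E\mathcal O^{A_k}/\mathcal M_k+\dim_E\mathcal M_k/\mathcal G\le d\,m_k.$$

Since $\mathcal O$ is a principal ideal domain, $\mathcal M_k$ has a triangular basis $(f^P)_{P\in A_k}$, with $f^P$ having leading position $P$. The first dimension above equals $\sum_P\deg f^P(P)$. The polynomial $f^P(P)$ vanishes at $T_i$ whenever $P\notin Y_{k,i}$, so this dimension is at least $\sum_i|A_k\setminus Y_{k,i}|$. By Lagrange interpolation, $\mathcal M_k/\mathcal G$ maps onto $\bigoplus_iU_{k,i}/(U_{k,i}\cap W_i)$. This proves (9).

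Next fix $i$ and drop it from the notation. Let $D_s=\{P:\sigma_i(P)=s\}$, and let $w$ be the value of $w_i$ at $T_i$, so that $wU_k\subset U_{k+1}$. Let $Z$ be the set of leading positions of $U_k\cap W$. Then $Z\cap D_2=\emptyset$ and $c_k=|Y_k\setminus Z|$.

For $P\in Z\cap D_1$, choose $u^P\in U_k\cap W$ with leading position $P$. For $P\in Y_{k+1}\cap D_2$, choose $v^P\in U_{k+1}$ with leading position $P$. We claim that the functions $wu^P$ and $v^P$ are independent modulo $W$.

Otherwise $wu+v\in W$, where $u$ and $v$ are combinations of the $u^P$ and the $v^P$, not both zero. Consider the first layer on which either is nonzero. A point of $D_2$ in this layer shares a block with a point of an earlier layer. Both $u$ and $wu+v$ therefore vanish at it, and so does $v$. Any leading position of $v$ lies in $D_2$, so $v$ vanishes on the whole layer. Thus the layer contains the leading position $P\in D_1$ of $u$, together with another point $Q$ of the same block. Now $u(P)=u(Q)\ne0$ and $w(P)u(P)=w(Q)u(Q)$, contradicting the injectivity of $w$ on blocks.

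The claim gives $c_{k+1}\ge|Z\cap D_1|+|Y_{k+1}\cap D_2|$, and hence

$$c_k+c_{k+1}\ge|Y_k\cap(D_1\cup D_2)|+|Y_{k+1}\cap D_2|.$$

Add $|A_k\setminus Y_k|+|A_{k+1}\setminus Y_{k+1}|$ to both sides. The right side becomes at least $|A_k\cap D_1|+2|A_k\cap D_2|$. Summing over $i$ and using (9), we obtain

$$\sum_{P\in A_k}\sigma(P)\le d(m_k+m_{k+1}).$$

Multiplying by $(1-q)q^k$ and summing over $k\ge0$ gives (8). $\square$

*Proof of Proposition 5:* After discarding points of weight zero and normalizing, we may assume $\mu>0$ and $\mu(A)=1$. Put $\Gamma=L-\sum_\ell\operatorname{ex}(\ell)$.

For any choice of layers and any $\ell\in\mathcal P_i$, either $\sigma_i\ge1$ throughout $\ell$, or $\sigma_i=2$ at all but one point of $\ell$. In both cases $\sum_{P\in\ell}\mu_P\sigma_i(P)\ge\mu(\ell)-\operatorname{ex}(\ell)$. Thus

$$\sum_P\mu_P\sigma(P)\ge\Gamma.\tag{10}$$

For $q\in[0,1]$ and $\omega\in(0,\infty)^A$, define

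$$\Lambda(q,\omega)=\int_0^\infty\rho_{\{\omega>s\}}(q)\,ds,\qquad\Psi(q)=\min_\omega\Big(\Lambda(q,\omega)-\sum_P\mu_P\ln\omega_P\Big).$$

For any order along which $\omega$ is nonincreasing, $\Lambda=\sum_P\omega_Pq^{k(P)}$.

Since $\Lambda\ge\max\omega$, the objective is at least $\sum_P\mu_P(\omega_P-\ln\omega_P)\ge1$. At $\omega\equiv1/|A|$ it is at most $1+\ln|A|$. The minimum is therefore attained in a compact subset of $(0,\infty)^A$ independent of $q$. It follows that $\Psi$ is Lipschitz, and that $\Psi(1)-\Psi(0)\le\ln|A|$.

Let $\Psi$ be differentiable at $q\in(0,1)$, and let $\omega$ be a minimizer there. Then $\Psi'(q)=\partial_q\Lambda(q,\omega)$. Take as layers the level sets of $\omega$, in decreasing order. This determines $\sigma$. Order each layer by decreasing $\sigma$. For small $\epsilon>0$, the function $\omega(1+\epsilon\sigma)$ is nonincreasing along this order, so minimality of $\omega$ gives

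$$\sum_P\mu_P\sigma(P)\le\sum_P\omega_P\sigma(P)q^{k(P)}.$$

By (8), integrated over the sets $\{\omega>s\}$, the right side is at most $d(1+q)\Psi'(q)$. With (10), this yields

$$\ln|A|\ge\int_0^1\frac{\Gamma}{d(1+q)}\,dq=\frac{\Gamma\ln2}d,$$

which is (7). $\square$

### C. Crowded Hyperplanes

*Proposition 7:* For $0<\eta\le1/2$ there is $C=C(d,\eta)$ such that every configuration with $s\ge2$ points satisfies

$$\frac1s\sum_\ell|\ell|\ln|\ell|\le d\eta L\ln s+C(\ln s)^{3/2}.\tag{11}$$

*Proof:* Choose $\vartheta\in(0,1/2)$ with $d\vartheta^\eta\le1/2$, and then $D\ge d$ with $d(1-\vartheta)^{D-d+1}\le\eta$. For $b\in(0,1]^d$, let $b^*$ be its second smallest coordinate. Call $b$ *heavy* if $b^*>1-\vartheta$, and *light* otherwise. Put

$$\kappa(b)=\begin{cases}(\prod_ab_a)^\eta,&b\text{ heavy},\\(b^*)^D,&b\text{ light}.\end{cases}$$

*An inequality for codes.* Give each of $d$ positions a finite alphabet with a positive probability distribution. For a word $c$, let $b(c)$ list the probabilities of its symbols. We claim that if any two words of a set $\mathcal C$ differ in at least two positions, then

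$$\sum_{c\in\mathcal C}\kappa(b(c))\le1.\tag{12}$$

Deleting position $a$ is injective on $\mathcal C$, so $\sum_c\prod_{a'\ne a}b_{a'}(c)\le1$. A light word whose least likely symbol is in position $a$ has $\kappa\le(\eta/d)\prod_{a'\ne a}b_{a'}(c)$. The light words thus contribute at most $\eta$.

If there is exactly one heavy word, with $\prod_ab_a=\beta$, the same argument bounds the light contribution by $\eta(1-\beta)\le1-\beta^\eta$, which proves (12).

Suppose there are several heavy words. Each position has at most one symbol of probability above $1-\vartheta$, and a heavy word uses such a symbol in all positions but at most one. Since words differ in two positions, each heavy word has exactly one exceptional position, and these positions are distinct. An exceptional symbol then has probability less than $\vartheta$. The heavy words contribute at most $d\vartheta^\eta\le1/2$, and again (12) holds.

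*Encoding a block.* Order $\mathbb Z^L$ lexicographically. Let $\nu:E\to\mathbb Z^L\cup\{\infty\}$ be the valuation assigning to a nonzero polynomial its least exponent. The $\gamma_i=\nu(T_i)$ are the standard basis vectors. Write $z_P=\sum_{a=0}^{d-1}z_{P,a}\tau^a$, and for $r\in\mathbb Z^L$ put

$$b_{P,a}(r)=\frac{\#\{Q\in A:\nu(z_{Q,a}-z_{P,a})>r\}}{\#\{Q\in A:\nu(z_{Q,a}-z_{P,a})\ge r\}}.$$

All but finitely many of these ratios equal $1$, and $\prod_rb_{P,a}(r)\ge1/s$ by telescoping. Define

$$\kappa_{P,i}(r)=\kappa\big((b_{P,a}(r-a\gamma_i))_{a=0}^{d-1}\big),\qquad\pi_i(P)=\prod_r\kappa_{P,i}(r).$$

We show that $\sum_{P\in\ell}\pi_i(P)\le1$ for every $\ell\in\mathcal P_i$. For $S\subset\ell$ with $|S|\ge2$, let $r$ be the least value of $\nu(z_{P,a}-z_{Q,a})+a\gamma_i$ over all $a$ and all $P,Q\in S$. Since every factor is at most $1$, it suffices to prove by induction on $|S|$ that

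$$\sum_{P\in S}\prod_{r'\ge r}\kappa_{P,i}(r')\le1.\tag{13}$$

Assign to $P\in S$ the word whose $a$th symbol is the class of $z_{P,a}$ modulo elements of valuation greater than $r-a\gamma_i$. The set counted in the denominator of $b_{P,a}(r-a\gamma_i)$ is the same for all $P\in S$. These ratios are therefore the probabilities of the symbols under one distribution for each position.

For $P,Q\in S$, every term of

$$\sum_aT_i^a(z_{P,a}-z_{Q,a})=0$$

has valuation at least $r$, and it is impossible that exactly one has valuation $r$. So distinct words differ in at least two positions. At least two words occur, by the choice of $r$. Over the points with a given word, $\sum_P\prod_{r'>r}\kappa_{P,i}(r')\le1$, by induction or trivially for a single point. Applying (12) proves (13).

*Summing over the partitions.* The arithmetic–geometric mean inequality now gives

$$|\ell|\ln|\ell|\le\sum_{P\in\ell}\ln(1/\pi_i(P)).$$

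It remains to bound $\sum_i\ln(1/\pi_i(P))$ by the right side of (11), for each fixed $P$. Put $f_a(r)=\ln(1/b_{P,a}(r))$, so that $\sum_rf_a(r)\le\ln s$. The heavy factors contribute at most $d\eta L\ln s$ in total. A light factor contributes

$$D\min\{f_a(r-a\gamma_i),f_{a'}(r-a'\gamma_i)\}$$

for some $a<a'$, and both entries are at least $\vartheta$.

Let $V_a(y)=\{r:f_a(r)\ge\max(y,\vartheta)\}$. Then $|V_a(y)|\le\vartheta^{-1}\ln s$ and $\int_0^\infty|V_a(y)|\,dy\le\ln s$. Form a bipartite graph by joining $r\in V_a(y)$ to $r'\in V_{a'}(y)$ when $r-r'=(a'-a)\gamma_i$ for some $i$. A nonzero difference $\gamma_i-\gamma_j$ determines $(i,j)$, so two vertices have at most one common neighbor. Counting pairs of neighbors and applying Cauchy–Schwarz bounds the number of edges by

$$|V_{a'}(y)|+|V_a(y)|\,|V_{a'}(y)|^{1/2}.$$

Integrating in $y$ and summing over $a<a'$, the light factors contribute at most

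$$Dd^2\big(1+\sqrt{\vartheta^{-1}\ln s}\big)\ln s\le C(\ln s)^{3/2}.\qquad\square$$

### D. Exact Reconstruction

We now verify the usual null space condition [13]. The passage from incidence bounds to this condition is modeled on the argument for expander matrices [14].

*Proof of Theorem 2:* Take $\Delta$ from Lemma 4. Fix an integer $J>8/\delta$ and let $\lambda=\delta/(2dJ)$. For $S\subset\mathbb F^d$, let $S^+\supset S$ be the set of points $P$ such that $\theta_i\cdot P\in\theta_i\cdot S$ for at least $\lambda L$ indices $i$. We claim that for large $L$,

$$|S^+|\le2^{\lambda L}|S|\qquad\text{whenever }1\le|S|\le2^{L/2}.\tag{14}$$

Otherwise choose $A\subset S^+$ of size $s=\lfloor2^{\lambda L}|S|\rfloor+1\le4^L$. At most $L|S|$ blocks of $A$ come from hyperplanes meeting $S$, and their sizes sum to at least $\lambda Ls$. By convexity, the left side of (11) is at least

$$\lambda L\ln(\lambda2^{\lambda L})=(\lambda^2\ln2-o(1))L^2.$$

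With $\eta=\lambda^2/(4d)$, the right side is at most $(\frac12\lambda^2\ln2+o(1))L^2$. This contradiction proves (14).

Let $h\ne0$ be a finitely supported scalar or vector-valued function with $\Phi h=0$, and put $\mu_P=|h(P)|^p$. Let $1\le|S_0|\le2^{(1-\delta)L/d}$, and define $S_{j+1}=S_j^+$. By (14), $|S_j|\le2^{(1-\delta/2)L/d}$ for $j\le J$.

The sum of $h$ over each measured hyperplane $H$ is zero. Since $p\le1$, this implies $\mu_P\le\mu(H\setminus\{P\})$ for $P\in H$. Hence $\operatorname{ex}(H\cap S_j)\le\mu(H\setminus S_j)$ whenever $H$ meets $S_j$. A point outside $S_{j+1}$ lies on fewer than $\lambda L$ such hyperplanes. Proposition 5, applied to $S_j$, therefore gives

$$\frac{\delta L}2\mu(S_0)\le L\,\mu(S_{j+1}\setminus S_j)+\lambda L\,\|h\|_p^p.$$

Averaging over $0\le j<J$, we find

$$\mu(S_0)\le\frac2\delta\Big(\frac1J+\lambda\Big)\|h\|_p^p\le\frac4{\delta J}\|h\|_p^p<\frac12\|h\|_p^p.$$

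If $x$ is supported in $S_0$, it follows that

$$\|x+h\|_p^p\ge\|x\|_p^p+\|h\|_p^p-2\mu(S_0)>\|x\|_p^p.$$

This proves the assertion for (1).

For (2), let $h\ne0$ be an image with $\Phi h=0$. The kernel of $\Phi$ is invariant under translation, so $\Phi\nabla h=0$. Also $\nabla h\ne0$. In $\mathbb R^d$ this follows from finite support, and on the grid it holds because a nonzero constant has nonzero views. The same argument now applies to $\nabla x$ and $\nabla h$. $\square$

## V. CONCLUSIONS

For unstructured measurements, decreasing $p$ lowers the constant in front of $K\log(N/K)$. Views behave differently. If every $K$-sparse image in $\mathbb R^d$, or on a sufficiently large prime grid, is to be reconstructed, then the best choice of directions needs $(d+o(1))\log_2K$ views for every fixed $p\in(0,1]$. Convex minimization already attains this number.

Our results leave room for nonconvex minimization to help for particular images, at moderate resolution, and in lower-order terms, including a constant-factor gain in $K$. The experiments of [2] fall within this room. We have not determined the constant for $p=0$, to which Theorem 1 does not extend. Nor do we know whether the same number of views suffices on grids whose side is polynomial in $K$.
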